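# One-Sample EXP2 Suffices for Distributed Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a distributed adversarial linear bandit, regret comes from waiting for gossip and from estimating losses. Dewasurendra showed that these costs add. With $N$ agents, $K$ actions of rank $r$, spectral gap $\rho$ and horizon $T$, messages of at most $3r$ scalars suffice for per-agent regret

$$\widetilde O\Big(\sqrt{(\rho^{-1/2}+r/N)\,T\log K}\Big).$$

That proof rests on an exponential-moment bound for a pooled block of estimates.

We prove the same theorem, for the same algorithm and parameters, from the classical EXP2 inequality for a single sample. Summed over all samples, this inequality bounds the regret of an undelayed learner. Summed over one block, it shows that the learner barely moves in expectation. Nothing stronger is needed, because the variance term can be treated as part of a bounded loss. The argument uses no Bernstein inequality, covariance comparison or strong convexity. It also allows the uniform action floor to be dropped and the block length to be chosen independently of $K$.

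## 1 Introduction

Consider $N$ agents on a graph, each with its own sequence of linear losses on a common set of $K$ actions. An agent sees only its own loss at the action it plays, but its regret is measured on the network average. Gossip takes about $B\approx\rho^{-1/2}$ rounds, up to logarithms, to spread an observation.

For actions spanning dimension $r$, Qiu et al. (2026) proved an upper bound of order $\sqrt{r(B+1/N)T}$ and a lower bound of order $\sqrt{(B+r/N)T}$, again up to logarithms. Dewasurendra (n.d., Theorem 5) lowered the exploration rate in their protocol and obtained the matching guarantee

$$\mathrm{Reg}_T\le C\Big[\sqrt{(TB+rT/N)\log K}+(B+r/N)\log K+1\Big].\tag{1}$$

That analysis treats the $NB$ samples of a block as one update. Such an update can be very large, so its exponential moment has to be estimated. The resulting variance term is weighted by a policy that no agent plays, so covariance matrices must then be compared.

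We feed the same samples one at a time to a virtual learner with rate $\lambda=\eta/N$, where $\eta$ is the agents' learning rate. The agents play approximate copies of this learner that are at most $NB$ steps old. Their exploration is just the classical amount for rate $\lambda$: it ensures $\lambda v\le1$, where $v$ is the vector of leverage scores. The EXP2 inequality therefore involves the loss $\ell$ and the variance through the *bounded* vector

$$g=\ell-\lambda v\in[-2,1]^K.$$

This vector is determined before the block starts. To pass from the virtual learner to an agent, it is thus enough that their policies be close in conditional expectation. Under the agent's own policy, the mean of $v$ is exactly $r$.

**Contributions.**

- We prove a delayed EXP2 theorem by summing the one-sample inequality over two ranges (Theorem 1).
- We deduce (1) with its original parameters (Theorem 3). Gossip error and both exploration mixtures enter through one inequality (Lemma 2).
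- Without the uniform floor, the same proof allows $B=O(\rho^{-1/2}\log(NT))$ in place of $\Theta(\rho^{-1/2}\log(KNT))$ (Corollary 4).

**Related work.** The bound (1), the exploration scale $\eta r/N$, and the use of the floor to bound leverage are due to Dewasurendra (n.d.), whose proof is the only earlier one we know. The protocol and the comparison with an exactly averaged policy come from Qiu et al. (2026). The one-sample inequality and the estimator identities are standard (Bubeck et al., 2012).

Charging delay to the drift of exponential weights is also an established method (Cesa-Bianchi et al., 2019; Thune et al., 2019; Baghi, 2026). Those analyses use nonnegative estimates and pathwise multiplicative stability. Li et al. (2019) process simultaneous feedback in successive virtual slots. The closest linear-bandit argument is that of Ito et al. (2020), who control expected drift for truncated log-concave distributions and obtain regret $\widetilde O(\sqrt{r(r+m)T})$ under delay $m$. Subtracting leverage from a loss is familiar from high-probability algorithms (Bartlett et al., 2008; Zimmert and Lattimore, 2022). Here the subtraction occurs only in the analysis, where it makes pathwise stability unnecessary.

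Table 1: Ingredients of the two proofs of (1).

| Task | Dewasurendra | This paper |
|---|---|---|
| Potential | Bernstein, mixture and pooled log-moment bounds (Lemmas 7–9) | one-sample inequality |
| Variance | comparison of ghost and local covariances | trace identity for the played policy |
| Gossip | consensus, strong convexity and coupling regret (Lemmas 13–15) | one ratio of exponential weights |

## 2 Problem and Algorithm

The actions $a_1,\dots,a_K$ are written in coordinates in which they span $\mathbb R^r$. An oblivious adversary fixes losses $\ell_{t,i}(k)=\langle a_k,\theta_{t,i}\rangle\in[-1,1]$. In round $t$, agent $i$ uses fresh randomness to draw $A_{t,i}\sim p_{t,i}\in\Delta_K$ and observes $\ell_{t,i}(A_{t,i})$. With $\bar\ell_t=N^{-1}\sum_j\ell_{t,j}$, the regret is

$$\mathrm{Reg}_T=\max_{i,k}\ \mathbb E\sum_{t=1}^T\langle p_{t,i}-e_k,\bar\ell_t\rangle .$$

We assume $T\ge3$ and $K\ge2$. Inequalities, squares and exponentials of vectors are coordinatewise.

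**Estimator.** Let $\ell\in[-1,1]^K$ be a linear loss and let $A\sim p$, where $M=\sum_kp(k)a_ka_k^\top$ is invertible. Put

$$X(k)=a_k^\top M^{-1}a_A\,\ell(A),\qquad v(k)=a_k^\top M^{-1}a_k.\tag{2}$$

Then

$$\mathbb EX=\ell,\qquad \mathbb EX^2\le v,\qquad \|X\|_\infty\le\|v\|_\infty,\qquad\langle p,v\rangle=r.\tag{3}$$

The first two statements follow from $\mathbb E\,a_Aa_A^\top=M$. The third is Cauchy–Schwarz, and the fourth is $\operatorname{tr}(M^{-1}M)=r$. We write $X_{t,i}$ and $v_{t,i}$ for (2) at agent $i$ in round $t$.

**Gossip.** Let $W$ be a symmetric doubly stochastic matrix supported on the graph, and let $\rho=1-\sigma_2(W)>0$. Accelerated gossip starts from $x^{-1}=x^0=x\in\mathbb R^N$ and iterates $x^{b+1}=(1+\kappa)Wx^b-\kappa x^{b-1}$. Hence $x^B=Px$ for a fixed matrix $P$. We say that $B$ steps have *contraction* $\varepsilon$ if, with $\bar x$ the mean of the entries of $x$,

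$$\|Px-\bar x\mathbf 1\|_\infty\le\varepsilon\|x-\bar x\mathbf 1\|_2\qquad\text{for all }x\in\mathbb R^N.\tag{4}$$

For $W\succeq0$ and $\kappa=1/(1+\sqrt{1-\sigma_2(W)^2})$, Ye et al. (2023, Proposition 1) prove (4), even with the Euclidean norm on the left, for

$$\varepsilon=\sqrt{14}\,\big(1-(1-2^{-1/2})\sqrt\rho\big)^B.\tag{5}$$

A general $W$ can be replaced by $(I+W)/2\succeq0$, whose gap is at least $\rho/2$. We use (5) only to express $B$ in terms of $\rho$.

**Block protocol.** Fix a volumetric spanner $S\subseteq[K]$ of size $s\le3r$. This means that each $a_k$ equals $\sum_{l\in S}c_la_l$ for some coefficients with $\sum_lc_l^2\le1$. Such a set exists and can be computed efficiently (Bhaskara et al., 2023). Let $u_S$ and $u_K$ be uniform on $S$ and on $[K]$.

Split time into blocks of $B$ rounds, the last possibly shorter. Let $H(t)$ consist of the rounds in earlier blocks of the same parity as the block of $t$. Given $\eta,\beta>0$ and $\alpha\ge0$ with $\alpha+\beta\le1$, agent $i$ plays

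$$p_{t,i}=(1-\alpha-\beta)q_{t,i}+\alpha u_K+\beta u_S,\qquad q_{t,i}(k)\propto\exp\Big(-\eta\sum_{j=1}^NP_{ij}\sum_{t'\in H(t)}X_{t',j}(k)\Big).\tag{6}$$

To implement this, each agent sums the coordinates $(X_{t,i}(l))_{l\in S}$ over a block and gossips the sums during the next block. Since $X(k)$ is linear in $a_k$, the spanner coefficients then recover all $K$ mixed coordinates. Each message has $s\le3r$ scalars. This is the algorithm of Dewasurendra (n.d., Section 2), with its two entropy-FTRL instances written in closed form.

**Leverage.** Suppose $a_k=\sum_lc_la_l$, with $l$ ranging over the support of $p$, and put $y=M^{-1}a_k$. Cauchy–Schwarz gives

$$v(k)^2=\Big(\sum_lc_l\langle a_l,y\rangle\Big)^2\le y^\top My\sum_l\frac{c_l^2}{p(l)}=v(k)\sum_l\frac{c_l^2}{p(l)}.$$

Apply this to the spanner representation and, if $\alpha>0$, to the trivial representation $a_k=a_k$. With the convention $K/0=\infty$,

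$$\|v_{t,i}\|_\infty\le R:=\min\{s/\beta,\ K/\alpha\}.\tag{7}$$

## 3 Stability in Expectation

We compare distributions through their common mass. If $\delta\ge0$ and $\mu,\mu',\nu\in\Delta_K$ satisfy $\mu,\mu'\ge(1-\delta)\nu$, then

$$\langle\mu-\mu',f\rangle\le\delta\,(\max f-\min f)\qquad\text{for all }f\in\mathbb R^K.\tag{8}$$

Indeed, subtracting $(1-\delta)\nu$ from $\mu$ and from $\mu'$ leaves two nonnegative vectors of total mass $\delta$.

Now consider one sequence of fixed linear losses $\ell_1,\dots,\ell_n\in[-1,1]^K$ and a filtration $\mathcal F_1\subseteq\dots\subseteq\mathcal F_{n+1}$. The action $A_h$ is $\mathcal F_{h+1}$-measurable and has conditional law $p_h$ given $\mathcal F_h$. Define $X_h$ and $v_h$ by (2). For $\lambda>0$, the virtual learner is

$$\pi_h(k)\propto\exp\Big(-\lambda\sum_{h'<h}X_{h'}(k)\Big).$$

**Theorem 1 (Delayed EXP2).** *Let $m,\gamma\ge0$. Suppose each $h\in[n]$ has a deterministic index $\sigma(h)\in[h]$ with $h-\sigma(h)\le m$ such that*

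$$p_h\text{ is }\mathcal F_{\sigma(h)}\text{-measurable},\qquad p_h\ge(1-\gamma)\pi_{\sigma(h)},\qquad\lambda\|v_h\|_\infty\le1.$$

*Then every action $k$ satisfies*

$$\mathbb E\sum_{h=1}^n\langle p_h-e_k,\ell_h\rangle\le\frac{\log K}{\lambda}+n(\lambda r+9\lambda m+3\gamma).$$

*Proof.* Put $g_h=\ell_h-\lambda v_h\in[-2,1]^K$. By (3), $\lambda\|X_h\|_\infty\le1$. Using $\log y\le y-1$, and $e^x\le1+x+x^2$ for $|x|\le1$, we get

$$\log\frac{\pi_{h+1}(k)}{\pi_h(k)}=-\lambda X_h(k)-\log\langle\pi_h,e^{-\lambda X_h}\rangle\ge\lambda\big(\langle\pi_h,X_h-\lambda X_h^2\rangle-X_h(k)\big).$$

Taking conditional expectations with (3) gives the one-sample inequality: for every $k$,

$$\mathbb E\Big[\log\frac{\pi_{h+1}(k)}{\pi_h(k)}\,\Big|\,\mathcal F_h\Big]\ \ge\ \lambda\big(\langle\pi_h,g_h\rangle-\ell_h(k)\big)\ \ge\ -3\lambda.\tag{9}$$

First sum (9) over all steps. Since $\pi_{n+1}(k)/\pi_1(k)\le K$,

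$$\mathbb E\sum_{h=1}^n\big(\langle\pi_h,g_h\rangle-\ell_h(k)\big)\le\frac{\log K}{\lambda}.\tag{10}$$

Next fix $h$, write $\sigma=\sigma(h)$, and let $\widetilde\pi=\mathbb E[\pi_h\mid\mathcal F_\sigma]$. Use $y\ge1+\log y$ and sum (9) over the steps $\sigma,\dots,h-1$. For every action $l$,

$$\frac{\widetilde\pi(l)}{\pi_\sigma(l)}\ge1+\mathbb E\Big[\log\frac{\pi_h(l)}{\pi_\sigma(l)}\,\Big|\,\mathcal F_\sigma\Big]\ge1-3\lambda m.$$

Thus $p_h$ and $\widetilde\pi$ both dominate $(1-\gamma-3\lambda m)\pi_\sigma$. By $\langle p_h,v_h\rangle=r$ and (8),

$$\langle p_h,\ell_h\rangle-\lambda r=\langle p_h,g_h\rangle\le\langle\widetilde\pi,g_h\rangle+3\gamma+9\lambda m.$$

The vector $g_h$ is a function of $p_h$ and the fixed loss $\ell_h$, so it is $\mathcal F_\sigma$-measurable. Hence $\mathbb E\langle\widetilde\pi,g_h\rangle=\mathbb E\langle\pi_h,g_h\rangle$. Take expectations, sum over $h$, and apply (10). $\square$

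## 4 Gossip Error Acts Like Exploration

Let $\bar q_t$ be the distribution obtained from $q_{t,i}$ in (6) by replacing every $P_{ij}$ with $1/N$. It does not depend on $i$. Set

$$\zeta=\eta\varepsilon\sqrt N\,TR,\qquad\gamma=\alpha+\beta+2\zeta.$$

**Lemma 2 (Common policy).** *For every $t$ and $i$, we have $p_{t,i}\ge(1-\gamma)\bar q_t$.*

*Proof.* Fix $k$ and put $x_j=\sum_{t'\in H(t)}X_{t',j}(k)$. By (3) and (7), $\|x-\bar x\mathbf 1\|_2\le\|x\|_2\le\sqrt N\,TR$. By (4), the exponents $-\eta(Px)_i$ and $-\eta\bar x$ defining $q_{t,i}(k)$ and $\bar q_t(k)$ differ by at most $\zeta$. The weights, and hence their normalizing sums, agree within a factor $e^\zeta$. Therefore $q_{t,i}\ge e^{-2\zeta}\bar q_t\ge(1-2\zeta)\bar q_t$. Finally, $(1-\alpha-\beta)(1-2\zeta)\ge1-\gamma$. $\square$

## 5 Minimax Regret

Write $D=TB+rT/N$. Dewasurendra's theorem takes $B$ large enough that $\varepsilon\le(KT)^{-6}N^{-1/2}$ and, for a small numerical constant $c$, sets

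$$\alpha=\frac1T,\qquad\eta=c\min\Big\{\sqrt{\frac{\log K}{D}},\ \frac1B,\ \frac Nr\Big\},\qquad\beta=\frac{32\eta s}{N}.\tag{11}$$

Any $0<c\le1/144$ is admissible, since then $\alpha+\beta\le1/3+96c\le1$.

**Theorem 3 (Distributed regret).** *Algorithm (6) sends at most $3r$ real numbers per agent and round. Whenever $\beta\ge\eta s/N$,*

$$\mathrm{Reg}_T\le\frac{2\log K}{\eta}+\eta T\Big(9B+\frac rN\Big)+5\gamma T.\tag{12}$$

*In particular, if $\varepsilon\le(KT)^{-6}N^{-1/2}$ and the parameters are (11) with $0<c\le1/144$, then (1) holds with $C=3/c$.*

*Proof.* The message size was established in Section 2. Fix a parity, and suppose its blocks contain $T'$ rounds. List the $n=NT'$ pairs $(t,j)$ from these rounds in lexicographic order. Let $\mathcal F_h$ be generated by all draws that lexicographically precede the $h$-th pair, and let $\mathcal F_{n+1}$ be generated by all draws. Let $\sigma(h)$ index the first pair in the same block as the $h$-th.

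We apply Theorem 1 with $\lambda=\eta/N$ and $m=NB$. If the $h$-th pair is $(t,j)$, then the listed pairs before $\sigma(h)$ are exactly $H(t)\times[N]$. So $p_h=p_{t,j}$ is $\mathcal F_{\sigma(h)}$-measurable and $\pi_{\sigma(h)}=\bar q_t$. Lemma 2 gives the second hypothesis. The third follows from (7), because $\lambda s/\beta\le1$. Hence

$$\mathbb E\sum_{(t,j)}\langle p_{t,j}-e_k,\ell_{t,j}\rangle\le\frac{N\log K}{\eta}+NT'\Big(\frac{\eta r}{N}+9\eta B+3\gamma\Big).$$

Fix an agent $i$. By Lemma 2 and (8), replacing $p_{t,j}$ with $p_{t,i}$ increases each summand by at most $2\gamma$. After division by $N$, the left side becomes $\mathbb E\sum_t\langle p_{t,i}-e_k,\bar\ell_t\rangle$ over the rounds of this parity. Adding the two parities proves (12).

Under (11), we have $\eta\le1$ and $R\le KT$, so $\zeta\le KT^2(KT)^{-6}\le1/T$. Thus $5\gamma T\le15+480\eta rT/N$, and (12) gives

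$$\mathrm{Reg}_T\le\frac{2\log K}{\eta}+481\eta D+15.$$

The choice of $\eta$ also gives

$$\frac{\log K}{\eta}\le\frac1c\Big[\sqrt{D\log K}+(B+r/N)\log K\Big],\qquad\eta D\le c\sqrt{D\log K}.$$

Since $481c\le1/c$ and $15\le3/c$, inequality (1) follows. $\square$

By (5), the required contraction holds with $B=O(\rho^{-1/2}\log(KNT))$. This gives the rate in the abstract up to the additive terms in (1). The lower bound of Qiu et al. (2026, Theorem 9) shows that only logarithmic factors can be improved.

The floor was used only to bound $\zeta$ at the contraction prescribed above. Spanner exploration alone gives $\eta R\le N$, which leads to a different tuning.

**Corollary 4 (No uniform floor).** *Take $\alpha=0$, $\eta=\sqrt{\log K/(8D)}$ and $\beta=\min\{1,\eta s/N\}$. If $\varepsilon\le N^{-3/2}T^{-2}$, then*

$$\mathrm{Reg}_T\le12\sqrt{(B+r/N)\,T\log K}+10.$$

*By (5), a block length $B=O(\rho^{-1/2}\log(NT))$ suffices.*

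*Proof.* If $\eta s/N\le1$, then $\eta R=N$, so $\zeta\le1/T$ and $5\gamma T\le15\eta rT/N+10$. Now (12) gives

$$\mathrm{Reg}_T\le\frac{2\log K}{\eta}+16\eta D+10=8\sqrt{2D\log K}+10.$$

If $\eta s/N>1$, then $16\eta D>16T/3$, and the same inequality follows from $\mathrm{Reg}_T\le2T$. $\square$

## 6 Discussion

The proof identifies the network with one learner that takes $NT$ samples under delay $NB$. Theorem 1 makes dimension and delay additive for that learner, giving regret of order $\sqrt{(r+NB)NT\log K}$. Division by $N$ produces both terms of the distributed rate. The exploration scale $\eta r/N$ is the usual $\lambda r$ of single-agent EXP2.

We kept the two parity instances in order to analyze the original algorithm, but one instance would do. For $t$ in block $\tau$, let $H(t)$ contain all rounds of blocks $1,\dots,\tau-2$. A single application of Theorem 1 with $m=2NB$ then gives regret at most $\eta^{-1}\log K+\eta T(18B+r/N)+5\gamma T$.

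The argument relies on $g_h$ being determined before the delay window opens. Like the original theorem, it therefore concerns expected regret against an oblivious adversary.

## References

Baghi, M. (2026). Pooling and drift in delayed bandits. arXiv:2609.01761.

Bartlett, P. L., Dani, V., Hayes, T. P., Kakade, S. M., Rakhlin, A., and Tewari, A. (2008). High-probability regret bounds for bandit online linear optimization. In *Conference on Learning Theory*.

Bhaskara, A., Mahabadi, S., and Vakilian, A. (2023). Tight bounds for volumetric spanners and applications. In *Advances in Neural Information Processing Systems*, volume 36, pages 916–930.

Bubeck, S., Cesa-Bianchi, N., and Kakade, S. M. (2012). Towards minimax policies for online linear optimization with bandit feedback. In *Conference on Learning Theory*, PMLR 23, pages 41.1–41.14.

Cesa-Bianchi, N., Gentile, C., and Mansour, Y. (2019). Delay and cooperation in nonstochastic bandits. *Journal of Machine Learning Research*, 20(17):1–38.

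Dewasurendra, P. (n.d.). Pooled exploration closes the distributed linear-bandit gap. Manuscript, Johns Hopkins University.

Ito, S., Hatano, D., Sumita, H., Takemura, K., Fukunaga, T., Kakimura, N., and Kawarabayashi, K.-i. (2020). Delay and cooperation in nonstochastic linear bandits. In *Advances in Neural Information Processing Systems*, volume 33, pages 4872–4883.

Li, B., Chen, T., and Giannakis, G. B. (2019). Bandit online learning with unknown delays. In *International Conference on Artificial Intelligence and Statistics*. arXiv:1807.03205.

Qiu, H., Zhang, M., and Cesa-Bianchi, N. (2026). Near-optimal regret for distributed adversarial bandits: A black-box approach. In *Conference on Learning Theory*, PMLR 336, pages 5465–5517. arXiv:2602.06404.

Thune, T. S., Cesa-Bianchi, N., and Seldin, Y. (2019). Nonstochastic multiarmed bandits with unrestricted delays. In *Advances in Neural Information Processing Systems*, volume 32. arXiv:1906.00670.

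Ye, H., Luo, L., Zhou, Z., and Zhang, T. (2023). Multi-consensus decentralized accelerated gradient descent. *Journal of Machine Learning Research*, 24(306):1–50.

Zimmert, J. and Lattimore, T. (2022). Return of the bias: Almost minimax optimal high probability bounds for adversarial linear bandits. In *Conference on Learning Theory*, PMLR 178, pages 3285–3312.
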